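# VALIDATING TEST-BASED METRICS AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking built from pairwise comparisons can be audited by running tests on fresh comparisons and aggregating the results into an error metric. Anonymous (2027) proved that every Lipschitz aggregation of finitely many bounded tests can be validated from finite data. Which families of tests have this property, and how much data does each need? We answer both questions for every family, finite or infinite. The smallest gap at which all Lipschitz aggregations can be validated equals, up to universal constants, the worst-case Rademacher complexity of the family plus a confidence term. No logarithmic factor is lost, and no regularity is assumed. Thus one accept-or-reject decision can be as hard as estimating all the tests at once. The lower bound uses a random tree to select a subfamily whose maximum is small on typical populations and large on populations that the data cannot tell apart from them. When the context distribution is known, a Gaussian width determines the asymptotic rate instead. We apply these results to multicalibration and to functional estimation in arbitrary norms.

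## 1 INTRODUCTION

Leaderboards for language models summarize pairwise human preferences, and the ordering they aim at is not observed. Anonymous (2027) call an error metric *statistically justifiable* if finitely many fresh comparisons suffice to tell small error from substantially larger error. They show that ranking error fails this requirement. Their main positive result, Theorem 1 of that paper, is that a $c$-Lipschitz function of $l<\infty$ bounded test expectations satisfies it.

That guarantee rests on a union bound, so it sees only the number of tests. It does not apply to natural infinite families, such as calibration on every halfspace of a prompt embedding. Its validator also estimates every test in order to output a single bit, which can be wasteful. For example, total variation distance to a fixed distribution on $d$ points can be estimated from order $d/\log d$ samples, while estimating all event probabilities takes order $d$ (Valiant and Valiant, 2011). We therefore ask:

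*For a given family of tests, exactly how much data is needed to validate the metrics built from it?*

Uniform convergence gives a standard upper bound. The lower bounds we know of concern particular families, use one scale of the family at a time, or lose a square root in the sample size. We prove a matching lower bound for every family. Our results are the following.

1. We determine the optimal validation gap, up to universal constants, for every test family, sample size, confidence level $\delta\le1/4$, and modulus of continuity of the aggregation (Theorem 1).
2. We replace finiteness by a necessary and sufficient condition for justifiability (Corollary 1). Both results extend to a fixed design for sampling model pairs (Corollary 2).
3. For each known context distribution, we determine the asymptotically optimal rate up to universal constants, whenever it is of order $n^{-1/2}$, and we characterize when it is (Theorem 2).
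4. We derive sharp bounds for validating multicalibration and for estimating Lipschitz functionals of a Gaussian mean in any norm (Section 4).

The upper bounds use known techniques. The new part is the lower bounds, all of which come from Proposition 1. They concern the hardest aggregation of a family, and an individual metric may be easier. Section A reviews earlier work, and Section B contains the proofs.

## 2 Problem Setup

We use the comparison model of Anonymous (2027). A comparison $z=(x,a,b,y)$ consists of a context $x\in\mathcal X$, distinct models $a,b$ from a finite set $\mathcal M$, and an outcome $y\in\{0,1\}$. Points of $\mathcal X$ are measurable. Under $\mathcal P_{\mathcal D,p}$, we draw $x\sim\mathcal D$ and $(a,b)\sim\Pi$ independently, and then $y\sim\mathrm{Ber}(p_{ab}(x))$, where $p_{ba}=1-p_{ab}$. The design $\Pi$ is known and positive on every ordered pair of distinct models.

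**Classes of distributions.** The class $\mathfrak P_{\rm all}$ contains all distributions on comparisons. The class $\mathfrak P_\Pi$ contains all $\mathcal P_{\mathcal D,p}$. In $\mathfrak P_{\Pi,\mathcal D}$, the context distribution is also fixed, and only $p$ varies.

**Tests.** A *test family* $\Phi$ is a nonempty countable indexed family of measurable functions from comparisons to $[-1,1]$. Countability serves only to ensure measurability. Write $\mathcal P\phi=\mathbb E_{\mathcal P}[\phi]$ and $t(\mathcal P)=(\mathcal P\phi)_{\phi\in\Phi}$. Tests may depend on the information $o$ revealed by the ranking procedure. Since the validation data are independent of $o$, we fix $o$ and omit it. Our upper bounds hold uniformly after taking a supremum over $o$.

### 2.1 Aggregations and the Optimal Gap

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. It is subadditive, and $\omega(Kr)\le K\omega(r)$ for $K\ge1$. The Lipschitz case is $\omega(r)=cr$.

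**Definition 1** (Aggregation). *An $\omega$-aggregation of $\Phi$ is a metric $f(\mathcal P)=g(t(\mathcal P))$, where $g:[-1,1]^\Phi\to[0,\infty)$ is product measurable and $|g(t)-g(t')|\le\omega(\|t-t'\|_\infty)$.*

**Definition 2** (Justifiability; Anonymous, 2027). *An $(\varepsilon,\gamma,\delta)$-validator for $f$ over $\mathfrak P$ is a possibly randomized procedure that receives independent samples from an unknown $\mathcal P\in\mathfrak P$. With probability at least $1-\delta$, it accepts if $f(\mathcal P)\le\varepsilon$ and rejects if $f(\mathcal P)\ge\varepsilon+\gamma$. The metric is statistically justifiable if such a validator exists, with a finite sample size, for all $\varepsilon,\gamma>0$ and $\delta\in(0,1)$.*

**Definition 3** (Optimal gap). *Given $\Phi,\omega,\delta$, let $\gamma_n^\star(\mathfrak P)$ be the infimum of all $\gamma>0$ such that, for every $\varepsilon>0$, every $\omega$-aggregation of $\Phi$ has an $n$-sample $(\varepsilon,\gamma,\delta)$-validator over $\mathfrak P$.*

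The validator may be tailored to the metric and may use unlimited computation.

## 3 OPTIMAL VALIDATION OF TEST-BASED METRICS

### 3.1 THE OPTIMAL GAP FOR EVERY TEST FAMILY

We measure a family by a worst-case Rademacher complexity that is unchanged when constants are added to the tests. With independent uniform signs $\xi_i$, let

$$R_n(\Phi):=\sup_{z_1^\pm,\dots,z_n^\pm}\mathbb E\sup_{\phi\in\Phi}\left|\frac1n\sum_{i=1}^n\xi_i\,\frac{\phi(z_i^+)-\phi(z_i^-)}2\right|.$$

Then $\Delta:=R_1(\Phi)\le1$ is half the supremum of the oscillations of the tests. Set

$$r_n(\Phi):=R_n(\Phi)+\Delta\min\left\{1,\sqrt{\log(1/\delta)/n}\right\}.$$

**Theorem 1** (Optimal gap)**.** *There is a universal constant $\kappa>0$ such that, for every test family $\Phi$, modulus $\omega$, $n\ge1$, and $\delta\in(0,1/4]$,*

$$\kappa\,\omega\big(r_n(\Phi)\big)\ \le\ \gamma_n^\star(\mathfrak P_{\rm all})\ \le\ 4\,\omega\big(r_n(\Phi)\big).$$

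*The upper bound is attained by evaluating the aggregation at the empirical test averages.*

For $l$ tests, $R_n\le\sqrt{2\log(2l)/n}$. The upper bound therefore recovers the finite-test theorem, with $O(c^2\log(l/\delta)/\gamma^2)$ comparisons. The lower bound says that, for each family, no other method improves on empirical averages by more than a constant factor across its aggregations.

**Corollary 1** (Exact condition for justifiability)**.** *Over $\mathfrak P_{\rm all}$, the following are equivalent:*

*(i) $R_n(\Phi)\to0$.*

*(ii) For every modulus $\omega$, every $\omega$-aggregation of $\Phi$ is statistically justifiable.*

*(iii) Every 1-Lipschitz aggregation of $\Phi$ is statistically justifiable.*

**Hard metrics from thin subfamilies.** The total variation example shows that the largest violation over all of $\Phi$ need not be the hardest metric. We use the largest violation over a suitably chosen subfamily.

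For a finite nonempty $V\subset\mathbb R^m$, uniform signs $\xi$, and a standard Gaussian vector $\zeta$, write

$$b(V):=\mathbb E\max_{v\in V}\langle v,\xi\rangle,\qquad w(V):=\mathbb E\max_{v\in V}\langle v,\zeta\rangle,\qquad\varrho:=\max_{v\in V}\|v\|_2.$$

Let $\mu$ be uniform on $\{\pm1\}^m$. For a prior $\nu$ on $\{\pm1\}^m$, let $\mathsf Q_\nu$ be the law of $(I_k,\xi_{I_k})_{k\le n}$, where $\xi\sim\nu$ and the indices $I_k$ are drawn independently and uniformly from $[m]$. Below, $L\ge1$ is the universal constant in the majorizing measure theorem, stated in Section B.1.

**Proposition 1** (Thinning)**.** *Let $\lambda\in\{1/2,1/4,1/8,\dots\}$ and $n\le\lambda m$. Let $W\subseteq\{\pm1\}^m$ satisfy $\mu(W)\le1/100$. There are a nonempty $V'\subseteq V$ and priors $\mu_0,\mu_1$, supported outside $W$, such that $\mathrm{TV}(\mathsf Q_{\mu_0},\mathsf Q_{\mu_1})\le1/10$ and*

$$\max_{v\in V'}|\langle v,\xi\rangle|\le6L\sqrt\lambda\,w(V)+8\varrho\quad\text{on }\operatorname{supp}\mu_0,$$

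$$\max_{v\in V'}|\langle v,\xi\rangle|\ge b(V)-10\varrho\quad\text{on }\operatorname{supp}\mu_1.$$

The proof describes the maximizer of $\langle v,\xi\rangle$ at finer and finer resolutions. Observing a $\lambda$ fraction of the signs reveals only about a $\lambda$ fraction of the information in each description. We may therefore keep a random tree of descriptions with correspondingly less entropy at every level, and barely change the law of the data. On typical signs, the maximum over the surviving vectors is of order $\sqrt\lambda\,w(V)+\varrho$. On signs whose maximizer survives, the maximum is unchanged. Thinning all levels together is what avoids a logarithmic loss.

### 3.2 KNOWN DESIGNS AND KNOWN CONTEXT DISTRIBUTIONS

Fix an ordering of the models, and let $\mathcal E$ be the set of pairs $e=(a,b)$ with $a<b$. Put $\pi_e=\Pi(a,b)+\Pi(b,a)$ and $h_e=2p_{ab}-1$. For a test $\phi$, let $\phi^\pm(x,a,b)=\frac12\big(\phi(x,a,b,1)\pm\phi(x,a,b,0)\big)$ and

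$$u_\phi(x):=\sum_{a\ne b}\Pi(a,b)\phi^+(x,a,b),\qquad v_\phi(x,e):=\frac{\Pi(a,b)\phi^-(x,a,b)-\Pi(b,a)\phi^-(x,b,a)}{\pi_e}.$$

Then $|v_\phi|\le1$, and averaging over the pair and the outcome gives

$$\mathcal P_{\mathcal D,p}\phi=\mathbb E_{x\sim\mathcal D}\Big[u_\phi(x)+\sum_e\pi_ev_\phi(x,e)h_e(x)\Big].\tag{1}$$

**Known design.** For a tournament $\tau\in\{\pm1\}^{\mathcal E}$, define $\bar\phi(x,\tau):=u_\phi(x)+\sum_e\pi_ev_\phi(x,e)\tau_e\in[-1,1]$. These functions form a test family $\bar\Phi$ on $\mathcal X\times\{\pm1\}^{\mathcal E}$.

**Corollary 2.** *With $\pi_{\min}=\min_e\pi_e$ and $\delta\le1/4$,*

$$\kappa\,\omega\big(r_n(\bar\Phi)\big)\le\gamma_n^\star(\mathfrak P_\Pi)\le4(1+\pi_{\min}^{-1})\,\omega\big(r_n(\bar\Phi)\big).$$

*Moreover, Corollary 1 holds over $\mathfrak P_\Pi$ with (i) replaced by $R_n(\bar\Phi)\to0$.*

**Known context distribution.** Let $G$ be the centered Gaussian process on $L^2(\mathcal D\otimes\pi)$ whose covariance is the inner product. Define

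$$w_{\mathcal D}:=\mathbb E\sup_\phi|G(v_\phi)|,\qquad\Delta_{\mathcal D}:=\sup_\phi\|v_\phi\|_2,\qquad\Gamma_{\mathcal D}:=w_{\mathcal D}+\Delta_{\mathcal D}\sqrt{\log(1/\delta)}.$$

**Theorem 2** (Optimal rate for each context distribution)**.** *Fix $\Phi,\omega,\Pi,\mathcal D$, and $\delta\le1/4$.*

*(i) If $\Gamma_{\mathcal D}<\infty$, then $\gamma_n^\star(\mathfrak P_{\Pi,\mathcal D})\le24L\,\omega(\Gamma_{\mathcal D}/\sqrt n)$ for every $n$.*

*(ii) For every finite $\Gamma\in(0,\Gamma_{\mathcal D}]$ and all sufficiently large $n$, $\gamma_n^\star(\mathfrak P_{\Pi,\mathcal D})\ge\kappa\,\omega(\Gamma/\sqrt n)$.*

*In particular, the optimal gap for Lipschitz aggregations is $O(n^{-1/2})$ if and only if $w_{\mathcal D}<\infty$.*

These constants do not depend on the design or the number of models. Unlike Theorem 1, the lower bound is asymptotic, and we do not determine the rate when $w_{\mathcal D}=\infty$.

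Knowing $\mathcal D$ can change which families are usable. Take two models, uniform $\Pi$, and $\mathcal D$ uniform on $[0,1]$. Consider the tests $s\mathbb 1_A(x)$, where $s=\pm1$ records the winner. Let $A$ range over the nonempty unions of at most $k$ cells from the partition into $4^k$ equal intervals, for all $k\ge1$. These sets shatter arbitrarily large finite sets, so $R_n(\bar\Phi)\not\to0$. On the other hand, $w_{\mathcal D}\le\sum_k\big(2k4^{-k}\log(2\cdot4^{k^2})\big)^{1/2}<\infty$.

## 4 The Relationship between Validation, Calibration, and Estimation

### 4.1 Multicalibration

For predictions $q$, groups $\mathcal G$, and a finite partition $\mathcal B$ of $[0,1]$ into bins, Anonymous (2027) define

$$\mathrm{MCE}_{\mathcal G,\mathcal B}(q,\mathcal P):=\sup_{a\ne b,\ A\in\mathcal G,\ B\in\mathcal B}\Big|\mathbb E_{(x,a',b',y)\sim\mathcal P}\big[\mathbb 1\{(a',b')=(a,b),\,x\in A,\,q_{ab}(x)\in B\}(y-q_{ab}(x))\big]\Big|.$$

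They show that it is justifiable for finite $\mathcal G$.

**Corollary 3.** *Let $\mathcal G$ be countable with VC dimension $d\ge1$, and let $\delta\le1/4$.*

*(i) The metric $\mathrm{MCE}_{\mathcal G,\mathcal B}$ can be validated with gap $\gamma\le1$ from $O((d+\log(1/\delta))/\gamma^2)$ comparisons, whatever the numbers of models and bins.*

*(ii) Take two models, uniform $\Pi$, and $q\equiv1/2$. If $d$ exceeds a universal constant and $n\ge d$, there are a finite $\mathcal G'\subseteq\mathcal G$, a distribution $\mathcal D$, and $\varepsilon>0$ such that $\mathrm{MCE}_{\mathcal G',\mathcal B}$ has no $n$-sample $(\varepsilon,\kappa\sqrt{d/(2n)},1/4)$-validator over $\mathfrak P_{\Pi,\mathcal D}$.*

### 4.2 Uniform estimation

Let $\widehat t$ be the vector of empirical test averages, and let $U_n:=\sup_{\mathcal P}\mathbb E\|\widehat t-t(\mathcal P)\|_\infty$. Take $\omega(r)=r$ and $\delta=1/4$. Markov's inequality gives $\gamma_n^\star\le8U_n$, and symmetrization gives $U_n\le2R_n$. Hence Theorem 1 yields

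$$\tfrac\kappa2\,U_n\le\gamma_n^\star(\mathfrak P_{\rm all})\le8U_n.$$

Every sharp distribution-free uniform convergence rate is thus also a sharp validation rate.

For example, let $\mathcal X=[0,1]^2$, and let $\Phi$ be uniformly dense among the 1-Lipschitz functions of $x$ that vanish at the center. Then $U_n$ is the worst-case expected Wasserstein-1 error of the empirical measure. It has order $\sqrt{\log n/n}$ for $n\ge2$ (Ajtai et al., 1984; Talagrand, 1992), and so does the optimal gap. Only $O(\eta^{-2})$ points can be shattered at scale $\eta$, so the usual single-scale bound gives only $n^{-1/2}$ here.

Thinning also applies to Gaussian observations.

**Corollary 4.** *Let $\|\cdot\|$ be any norm on $\mathbb R^m$, let $\omega$ be a modulus, and let $\zeta\sim N(0,I)$. There is a function $f$ with $|f(\theta)-f(\theta')|\le\omega(\|\theta-\theta'\|)$ such that no test based on $\theta+\zeta$ distinguishes $f(\theta)=0$ from $f(\theta)\ge\kappa\,\omega(\mathbb E\|\zeta\|)$ with error at most $1/4$.*

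By Jensen's inequality, the estimator $f(\theta+\zeta)$ has expected error at most $\omega(\mathbb E\|\zeta\|)$. The bound is therefore sharp in every norm.

## A Related Work

Earlier work studies either the estimation of all test values or the estimation of one function of them. In the first line, Alon et al. (1997) characterize distribution-free uniform convergence by scale-sensitive dimensions. Hu et al. (2022) characterize learning a predictor that passes a family of tests, up to polynomial factors in the accuracy. Bartl and Mendelson (2025) combine robust mean estimation with chaining, and our proof of Theorem 2(i) is an instance of their method.

In the second line, Nemirovski (2000) and Koltchinskii and Zhilova (2021) study the hardest functional of given smoothness under Gaussian noise. The latter prove upper bounds in every norm and matching lower bounds for the standard Euclidean model. Corollary 4 gives the lower bound in every norm for smoothness at most one and an unrestricted parameter. Liang (2019) and Niles-Weed and Rigollet (2022) show that certain smoothness-based distances are as hard to estimate as the distribution itself, up to logarithmic factors. Gollakota et al. (2023) relate testable learning to Rademacher complexity, with a quadratic gap in sample size, and Bun et al. (2026) study distribution testing against a class of distinguishers. For estimating the multicalibration error of an $m$-valued predictor, Okoroafor (2026) gives bounds $\widetilde O((d+m)/\gamma^2)$ and $\Omega(\sqrt d/\gamma^2)$. Corollary 3 shows that every group family has a subfamily requiring order $d/\gamma^2$. Blais and Yoshida (2019) and Dwork and Tankala (2025) prove a different converse: under the uniform distribution, properties testable from few samples essentially depend on finitely many averages.

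Our lower bound draws on three known ideas. Preserving an output law with a random codebook is the soft covering method of Wyner (1975), and layered codebooks appear in Cuff (2013). The use of hypercontractivity to limit the information passing through a channel goes back to Ahlswede and Gács (1976). The multiscale description of a set comes from Talagrand (1987). Our step is to build the codebook on Talagrand's partitions and use its leaves as the tests of the hard metric.

## B Omitted Technical Details and Proofs

### B.1 Tools

We use two published theorems.

**Majorizing measures** (Talagrand, 1987; 2014, Theorem 2.4.1). There is a universal $L\ge1$ with the following property. Let $V$ be a countable subset of a Hilbert space, and let $G$ be the centered Gaussian process whose covariance is the inner product. There are successively finer partitions $\mathcal C_0,\mathcal C_1,\dots$ of $V$ with $|\mathcal C_j|\le2^{2^j}$ such that

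$$\sup_{v\in V}\sum_{j\ge0}2^{j/2}\operatorname{diam}C_j(v)\le L\,\mathbb E\sup_{v\in V}G(v),\tag{2}$$

where $C_j(v)$ is the cell of $\mathcal C_j$ containing $v$.

**Hypercontractivity** (Bonami, 1970). For $F(\xi)=\sum_{U\subseteq[m]}\widehat F(U)\prod_{i\in U}\xi_i$ and $\lambda\in[0,1]$,

$$\|F\|_{(\lambda)}^2:=\sum_U\lambda^{|U|}\widehat F(U)^2\le\big(\mathbb E_\mu|F|^{1+\lambda}\big)^{2/(1+\lambda)}.\tag{3}$$

The standard inequalities cited by name can be found in Boucheron et al. (2013). We record one consequence. Let $H(\xi)$ be a maximum of finitely many affine functions whose slopes have norm at most $\varrho$, and let $v$ be a slope active at $\xi$. Resampling $\xi_i$ decreases $H$ by at most $|v_i||\xi_i-\xi_i'|$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}_\mu H\le2\varrho^2.\tag{4}$$

The next lemma shows that Gaussian and Rademacher averages are comparable in the worst case. Part (iii) uses the layer-cake argument from multiplier inequalities (Ledoux and Talagrand, 1991).

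**Lemma 1.** *Let $\Lambda(m)=mR_m(\Phi)$ and $\Lambda(0)=0$.*

*(i) $\Lambda(m)$ is nondecreasing and $R_m$ is nonincreasing.*

*(ii) $\Lambda(km)\ge\frac12\sqrt k\,\Lambda(m)$ for integers $k\ge1$.*

*(iii) For any $m$ pairs $z_i^\pm$, the vectors $d_i=\big(\frac12(\phi(z_i^+)-\phi(z_i^-))\big)_{\phi\in\Phi}$ satisfy $\mathbb E\|\sum_i\zeta_id_i\|_\infty\le6\Lambda(m)$.*

*Proof.* Adding a pair with $z^+=z^-$ shows that $\Lambda$ is nondecreasing. The identity $\sum_i\xi_id_i=\frac1{m-1}\sum_j\sum_{i\ne j}\xi_id_i$ gives $\Lambda(m)\le\frac m{m-1}\Lambda(m-1)$ for $m\ge2$. This proves (i).

For (ii), repeat each pair $k$ times. The coefficient of $d_i$ becomes a sum $S_i$ of $k$ signs, distributed as $\xi_i|S_i|$ with $\xi_i$ independent of $|S_i|$. Since $\mathbb ES_i^2=k$ and $\mathbb ES_i^4\le3k^2$, Hölder's inequality gives $\mathbb E|S_i|\ge\sqrt{k/3}\ge\sqrt k/2$. Now apply Jensen's inequality to the magnitudes $|S_i|$.

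For (iii), let $1\le k\le m$. Parts (i) and (ii) give $\Lambda(m)\ge\frac12\sqrt{\lfloor m/k\rfloor}\,\Lambda(k)$, so $\Lambda(k)\le\sqrt{8k/m}\,\Lambda(m)$. Write $\zeta_i=\operatorname{sign}(\zeta_i)\int_0^\infty\mathbb 1\{|\zeta_i|>s\}\,ds$, and let $K_s$ count the indices with $|\zeta_i|>s$. Signs and magnitudes are independent, and $\mathbb EK_s\le me^{-s^2/2}$. Hence

$$\mathbb E\Big\|\sum_i\zeta_id_i\Big\|_\infty\le\int_0^\infty\mathbb E\Lambda(K_s)\,ds\le\sqrt8\,\Lambda(m)\int_0^\infty e^{-s^2/4}ds=\sqrt{8\pi}\,\Lambda(m)\le6\Lambda(m).\qquad\square$$

**Lemma 2.** *If $\delta\le1/4$ and $\mathrm{KL}(\mathcal P_1\|\mathcal P_0)\le\log(1/\delta)/(4n)$, no $n$-sample test between $\mathcal P_0$ and $\mathcal P_1$ has both errors at most $\delta$.*

*Proof.* By data processing, such a test would give

$$n\,\mathrm{KL}(\mathcal P_1\|\mathcal P_0)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac3{4\delta}>\frac14\log\frac1\delta.\qquad\square$$

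### B.2 Proof of Proposition 1

Fix partitions of $V$ satisfying (2). For each $\xi$, fix a maximizer $v^*(\xi)$ of $\langle v,\xi\rangle$ over $V$. For $C\subseteq V$, let $\alpha(C)=\mu\{v^*\in C\}$. When $\alpha(C)>0$, let

$$F_C(\xi):=\mathbb 1\{v^*(\xi)\in C\}/\alpha(C),$$

which is a probability density with respect to $\mu$.

**The random tree.** Define $j_0$ by $2^{j_0}=4/\lambda$. Since $V$ is finite and the sums in (2) converge, some $\mathcal C_J$ with $J\ge j_0$ consists of singletons. For $j_0\le j\le J$, put

$$k_j=\lambda2^{j+2},\qquad N_j=2^{k_j},$$

so that the $k_j$ are $16,32,64,\dots$. Put $N_{j_0-1}=1$.

The root has level $j_0-1$ and label $V$. A node of level $j-1$ with label $C$ has $N_j/N_{j-1}$ children. Each child independently receives a label $C'\in\mathcal C_j$ contained in $C$, with probability $\alpha(C')/\alpha(C)$. Two facts follow from this rule:

- A given node of level $j$ has label $C'$ with probability $\alpha(C')$.
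- The conditional mean of a child's density $F_{C'}$ is its parent's density $F_C$.

Let $F_j$ be the average of the densities at level $j$, so $F_{j_0-1}=1$. Let $\nu$ have density $F_J$, and let $V'$ be the set of vectors that label leaves. Then $\mathbb E\nu=\mu$, where the expectation is over the tree. Also, $v^*(\xi)\in V'$ on the support of $\nu$.

**The observations barely change.** Let $S=\{I_1,\dots,I_n\}$. The likelihood ratio of $\mathsf Q_\nu$ to $\mathsf Q_\mu$ is

$$\mathbb E_\mu[F_J\mid\xi_S]=\sum_{U\subseteq S}\widehat F_J(U)\prod_{i\in U}\xi_i.$$

A union bound over the times at which the elements of $U$ are drawn gives $\mathbb P(U\subseteq S)\le(n/m)^{|U|}\le\lambda^{|U|}$. By Parseval's identity,

$$\chi^2(\mathsf Q_\nu\|\mathsf Q_\mu)=\sum_{U\ne\emptyset}\mathbb P(U\subseteq S)\widehat F_J(U)^2\le\|F_J-1\|_{(\lambda)}^2.\tag{5}$$

Inequality (3) gives $\|F_C\|_{(\lambda)}^2\le\alpha(C)^{-2\lambda/(1+\lambda)}\le\alpha(C)^{-2\lambda}$. Summing over cells with $\alpha(C)>0$ and using Jensen's inequality with $2\lambda\le1$,

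$$\sum_{C\in\mathcal C_j}\alpha(C)\|F_C\|_{(\lambda)}^2\le|\mathcal C_j|^{2\lambda}\le2^{k_j/2}.$$

Given the earlier levels, $F_j-F_{j-1}$ is an average of $N_j$ independent centered terms, one for each node of level $j$. The norm $\|\cdot\|_{(\lambda)}$ comes from an inner product, so $\mathbb E\|F_j-F_{j-1}\|_{(\lambda)}^2\le2^{k_j/2}/N_j$. These martingale increments are orthogonal, and therefore

$$\mathbb E\|F_J-1\|_{(\lambda)}^2\le\sum_j2^{-k_j/2}\le2^{-8}+2^{-16}+2^{-32}+\cdots<0.004.$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we obtain $\mathbb E\,\mathrm{TV}(\mathsf Q_\nu,\mathsf Q_\mu)\le0.04$.

**The maximum is large under $\nu$.** Let $W_1$ be the union of $W$ and the set where $\max_{v\in V}\langle v,\xi\rangle<b(V)-10\varrho$. By (4) and Chebyshev's inequality, $\mathbb E\nu(W_1)=\mu(W_1)\le0.03$. We can thus fix a tree for which

$$\mathrm{TV}(\mathsf Q_\nu,\mathsf Q_\mu)+\nu(W_1)\le0.07.$$

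Let $\mu_1$ be $\nu$ conditioned on the complement of $W_1$. On its support $v^*(\xi)\in V'$, so the claimed lower bound holds.

**The maximum is small under $\mu$.** Choose a representative vector in each cell, and give the root the representative $0$. For each other node, let $d$ be its representative minus its parent's representative. At level $j_0$ we have $\|d\|_2\le\varrho$. At later levels, $\|d\|_2$ is at most the diameter of the parent's label.

Let $W_0$ be the union of $W$ and the set of $\xi$ for which some node, at some level $j$, has $|\langle d,\xi\rangle|>2\sqrt{k_j}\|d\|_2$. By Hoeffding's inequality,

$$\mu(W_0)\le0.01+\sum_j2N_je^{-2k_j}\le0.011.$$

For $\xi\notin W_0$ and $v\in V'$, sum along the path to a leaf labeled $\{v\}$. We have $2\sqrt{k_{j_0}}=8$ and $2\sqrt{k_j}\le6\sqrt\lambda\,2^{(j-1)/2}$. By (2),

$$|\langle v,\xi\rangle|\le8\varrho+6\sqrt\lambda\sum_{j>j_0}2^{(j-1)/2}\operatorname{diam}C_{j-1}(v)\le8\varrho+6L\sqrt\lambda\,w(V).$$

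Let $\mu_0$ be $\mu$ conditioned on the complement of $W_0$. Conditioning moves a prior in total variation by the mass it removes. Hence $\mathrm{TV}(\mathsf Q_{\mu_0},\mathsf Q_{\mu_1})\le0.011+0.07<1/10$. □

### B.3 Proofs of Theorem 1 and Corollaries 1 and 2

From now on, $\lambda$ is the largest power of $1/2$ with $144L\sqrt\lambda\le1$, and

$$\kappa:=\sqrt\lambda/32\le1/4608.$$

The proofs of Theorem 1 and Corollary 1 apply on any observation space.

*Proof of Theorem 1.* We may assume $\Delta>0$, since otherwise every aggregation is constant.

**Upper bound.** Symmetrization with an independent second sample gives $\mathbb E\|\widehat t-t(\mathcal P)\|_\infty\le2R_n$. Changing one observation changes this norm by at most $2\Delta/n$. By McDiarmid's inequality, the norm is at most $2R_n+\Delta\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. It never exceeds $2\Delta$. Thus

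$$\mathbb P\big(\|\widehat t-t(\mathcal P)\|_\infty\le2r_n\big)\ge1-\delta.\tag{6}$$

If $\gamma>4\omega(r_n)$, then $|g(\widehat t)-f(\mathcal P)|\le\omega(2r_n)<\gamma/2$ on this event. The validator accepts exactly when $g(\widehat t)\le\varepsilon+\gamma/2$.

**From separation to a hard metric.** Say that *separation $r$ is hard* if there are a finite $\Phi'\subseteq\Phi$, a distribution $\mathcal P_0$, and $a\ge0$ with the following property. Writing

$$D(\mathcal P):=\max_{\phi\in\Phi'}|\mathcal P\phi-\mathcal P_0\phi|,$$

no $n$-sample test distinguishes $D\le a$ from $D\ge a+r$, within the class, with error at most $\delta$. In that case

$$f(\mathcal P):=\varepsilon+\omega\big((D(\mathcal P)-a)_+\big)$$

is an $\omega$-aggregation with no $n$-sample $(\varepsilon,\omega(r),\delta)$-validator. Hence $\gamma_n^\star\ge\omega(r)$. Since $\omega(\kappa r_n)\ge\kappa\omega(r_n)$, it suffices to show that separation $\kappa r_n$ is hard.

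Put $e_n=\Delta\min\{1,\sqrt{\log(1/\delta)/n}\}$. Then $r_n=R_n+e_n$ and $e_n\ge\Delta/\sqrt n$.

**The case $R_n<288e_n$.** Choose $\phi$ and $z^\pm$ with $\frac12(\phi(z^+)-\phi(z^-))\ge\Delta/2$. Let $\mathcal P_0$ be uniform on $z^\pm$. Let $\mathcal P_1$ give these points masses $(1\pm\theta)/2$, where $\theta=e_n/(2\Delta)$. Then $\mathrm{KL}(\mathcal P_1\|\mathcal P_0)\le\theta^2$, so Lemma 2 applies. With $\Phi'=\{\phi\}$ and $a=0$, the separation is at least $e_n/4\ge r_n/1156\ge\kappa r_n$.

**The case $R_n\ge288e_n$.** Let $m=n/\lambda$. By the definition of $R_m$ and monotone convergence, we can choose pairs $z_i^\pm$ and a finite $\Phi_1\subseteq\Phi$ such that

$$V:=\{\pm d_\phi:\phi\in\Phi_1\},\qquad d_\phi:=\Big(\frac{\phi(z_i^+)-\phi(z_i^-)}{2m}\Big)_{i\le m},$$

satisfies $b(V)\ge R_m/2$. We have $\varrho\le\Delta/\sqrt m$, and Lemma 1(iii) gives $w(V)\le6R_m$.

Let $\mathcal P_\xi$ be the law of $z_I^{\xi_I}$ for uniform $I\in[m]$, and let $\mathcal P_0=\mathbb E_\mu\mathcal P_\xi$. Then $\mathcal P_\xi\phi-\mathcal P_0\phi=\langle d_\phi,\xi\rangle$. Apply Proposition 1 with $W=\emptyset$, and let $\Phi'$ consist of those $\phi\in\Phi_1$ for which $d_\phi$ or $-d_\phi$ lies in $V'$. By the choice of $\lambda$,

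$$D(\mathcal P_\xi)\le a:=\frac{R_m}4+\frac{8\Delta}{\sqrt m}\ \text{ on }\operatorname{supp}\mu_0,\qquad D(\mathcal P_\xi)\ge\frac{R_m}2-\frac{10\Delta}{\sqrt m}\ \text{ on }\operatorname{supp}\mu_1.$$

Lemma 1(ii) gives $R_m\ge\frac12\sqrt\lambda R_n$. The two bounds therefore differ by at least

$$\sqrt\lambda\Big(\frac{R_n}8-\frac{18\Delta}{\sqrt n}\Big)\ge\frac{\sqrt\lambda R_n}{16}\ge\kappa r_n.\tag{7}$$

A sample of size $n$ from $\mathcal P_\xi$ is a function of $(I_k,\xi_{I_k})_{k\le n}$. A test with error at most $1/4$ on both supports would force $\mathrm{TV}(\mathsf Q_{\mu_0},\mathsf Q_{\mu_1})\ge1/2$, contradicting Proposition 1. □

*Proof of Corollary 1.* Theorem 1 shows that (i) implies (ii), and (ii) implies (iii). Suppose (i) fails. By Lemma 1(i), there is $r>0$ with $R_m\ge r$ for all $m$. Take $\delta=1/4$. We construct, in stages, one metric that is hard at arbitrarily large sample sizes.

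Let $\mathcal F$ be the finite set of distributions used before stage $i$. Choose $n_i\ge i$ so large that $r\ge288e_{n_i}$ and $32|\mathcal F|/(mr^2)\le1/100$, where $m=n_i/\lambda$. Choose $\Phi_1$, $V$, and $\mathcal P_\xi$ as in the second case above. For $\mathcal Q\in\mathcal F$, put

$$H_{\mathcal Q}(\xi)=\max_{\phi\in\Phi_1}|\mathcal P_\xi\phi-\mathcal Q\phi|.$$

The triangle inequality gives $H_{\mathcal Q}(\xi)+H_{\mathcal Q}(-\xi)\ge2\max_{v\in V}\langle v,\xi\rangle$, so $\mathbb E_\mu H_{\mathcal Q}\ge r/2$. By (4) and Chebyshev's inequality, the set $W$ on which some $H_{\mathcal Q}$ is below $r/4$ has measure at most $1/100$.

Apply Proposition 1 with this $W$. Let $\mathcal F_0^i$ and $\mathcal F_1^i$ be the sets of $\mathcal P_\xi$ with $\xi$ in the supports of $\mu_0$ and $\mu_1$. Measure distances by $\|t(\mathcal P)-t(\mathcal Q)\|_\infty$. By (7), these two sets are at distance at least $r':=\sqrt\lambda r/16$ from each other. They are at distance at least $r/4\ge r'$ from all earlier sets. The 1-Lipschitz aggregation

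$$f(\mathcal P):=\inf_{\mathcal Q\in\bigcup_i\mathcal F_0^i}\|t(\mathcal P)-t(\mathcal Q)\|_\infty$$

therefore vanishes on every $\mathcal F_0^i$ and is at least $r'$ on every $\mathcal F_1^i$. It has no $(r'/2,r'/2,1/4)$-validator with $n_i$ samples for any $i$, so (iii) fails. □

*Proof of Corollary 2.* A finitely supported law $\bar{\mathcal P}$ of $(x,\tau)$ determines $\mathcal D$ and $h_e(x)=\mathbb E[\tau_e\mid x]$, and hence $p$. By (1), $\mathcal P_{\mathcal D,p}\phi=\bar{\mathcal P}\bar\phi$. One draw from $\bar{\mathcal P}$ simulates one comparison: draw a pair from $\Pi$ and read its winner from $\tau$. All hard distributions in the two preceding proofs are finitely supported. Both lower bounds therefore transfer from $\bar\Phi$ to $\Phi$ over $\mathfrak P_\Pi$.

For the upper bound, record a comparison as $(x,e,s)$, where $s=1$ if the first model of $e$ wins and $s=-1$ otherwise. By (1), $\phi^\circ(x,e,s):=u_\phi(x)+sv_\phi(x,e)$ has the same expectation as $\phi$. Let $\tau^{e,s}$ be the all-ones vector with coordinate $e$ set to $s$. Then

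$$\phi^\circ(x,e,s)=\frac{\bar\phi(x,\mathbf 1)+\bar\phi(x,-\mathbf 1)}2+\frac{\bar\phi(x,\tau^{e,s})-\bar\phi(x,\tau^{e,-s})}{2\pi_e}.$$

Thus each half-difference of $\phi^\circ$ is a combination of four half-differences of $\bar\phi$. The coefficients are at most $\frac12,\frac12,\frac1{2\pi_{\min}},\frac1{2\pi_{\min}}$, and neither they nor the evaluation points depend on $\phi$. The triangle inequality and the contraction principle give $R_k(\Phi^\circ)\le(1+\pi_{\min}^{-1})R_k(\bar\Phi)$ for all $k$, including $k=1$.

The proof of (6) holds for any uniformly bounded family. Apply it to $\Phi^\circ$, clip the estimates to $[-1,1]$, and evaluate $g$. □

### B.4 Proof of Theorem 2

Norms and inner products of functions are taken in $L^2(\mathcal D\otimes\pi)$. By (1), $\mathcal P_{\mathcal D,p}\phi=\mathbb E_{\mathcal D}u_\phi+\langle v_\phi,h\rangle$, and the first term is known.

*Proof of (i).* Given $\psi$ and $k\ge1$, estimate $\langle\psi,h\rangle$ by averaging $s_i\psi(x_i,e_i)$ after clipping each term to $[-B,B]$, where $B=\|\psi\|_2\sqrt{n/k}$. The bias is at most $\mathbb E(|\psi|-B)_+\le\|\psi\|_2\sqrt{k/n}$. By Bernstein's inequality, with probability at least $1-2e^{-k}$ the total error is at most

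$$\|\psi\|_2\sqrt{k/n}+\|\psi\|_2\sqrt{2k/n}+\frac{4Bk}{3n}\le4\|\psi\|_2\sqrt{k/n}.$$

Apply (2) to $\{v_\phi:\phi\in\Phi\}$, and choose a representative in each cell. Let $j_1$ be the least integer with $2^{j_1}\ge\log(1/\delta)$. At level $j_1$, apply the estimator to each representative. At each level $j>j_1$, apply it to each representative minus that of the parent cell. Use $k=2^{j+2}$ at level $j$. The probability that any error bound fails is at most

$$\sum_{j\ge j_1}2\cdot2^{2^j}e^{-2^{j+2}}\le\sum_{j\ge j_1}e^{-2^{j+1}}\le2\delta^2\le\delta.$$

Estimate $\langle v_\phi,h\rangle$ by summing these estimates along the cells containing $v_\phi$, using $0$ if the series diverges. By (2), the representatives converge to $v_\phi$. When no error bound fails, the series converges, and its error is at most

$$\frac8{\sqrt n}\Big(2^{j_1/2}\Delta_{\mathcal D}+\sqrt2Lw_{\mathcal D}\Big)\le\frac{12L\,\Gamma_{\mathcal D}}{\sqrt n}$$

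for all $\phi$ simultaneously. Add $\mathbb E_{\mathcal D}u_\phi$, clip to $[-1,1]$, and evaluate $g$. Every gap larger than $24L\,\omega(\Gamma_{\mathcal D}/\sqrt n)$ is then validated. □

*Proof of (ii).* We show that separation $\kappa\Gamma/\sqrt n$ is hard, with $\mathcal P_0$ given by $h=0$.

First suppose $\Delta_{\mathcal D}\sqrt{\log(1/\delta)}\ge\Gamma/100$. Choose $\phi$ with $\|v_\phi\|_2\ge\Delta_{\mathcal D}/2$. Set $h=\theta v_\phi/\|v_\phi\|_2$, where $\theta=\frac12\sqrt{\log(1/\delta)/n}$. For large $n$ we have $|h|\le1$, and the KL divergence to $\mathcal P_0$ is at most $\|h\|_2^2=\theta^2$. By Lemma 2, separation $\theta\|v_\phi\|_2\ge\Gamma/(400\sqrt n)$ is hard.

Otherwise $\Delta_{\mathcal D}\le\Gamma/100$ and $w_{\mathcal D}\ge0.99\Gamma$. Choose a finite $\Phi_1\subseteq\Phi$ with $\mathbb E\max_{\Phi_1}|G(v_\phi)|\ge0.95\Gamma$. Partition $\mathcal X\times\mathcal E$, up to a null set, into cells $A_1,\dots,A_d$ with masses $\beta_k>0$. Let $\tilde v_\phi$ be the conditional expectation of $v_\phi$ on this partition. By making each $v_\phi$, $\phi\in\Phi_1$, nearly constant on each cell, we can ensure that

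$$\tilde w:=\mathbb E\max_{\phi\in\Phi_1}|G(\tilde v_\phi)|\ge0.9\Gamma.$$

Let $m=n/\lambda$, and choose disjoint blocks $B_k\subseteq[m]$ of sizes $\lfloor m\beta_k\rfloor$. Define

$$h_\xi:=\frac1{m\beta_k}\sum_{i\in B_k}\xi_i\quad\text{on }A_k,$$

and $h_\xi=0$ on the null set. Then $|h_\xi|\le1$.

A comparison from this population can be simulated from $(I,\xi_I)$. If $I\in B_k$, draw $(x,e)$ conditionally on $A_k$ and set $s=\xi_I$. If $I$ lies in no block, choose $k$ with probability proportional to $\beta_k-|B_k|/m$, draw $(x,e)$ conditionally on $A_k$, and let $s$ be a fair sign. In both cases, order the pair according to $\Pi$ given $e$.

Let $d_\phi\in\mathbb R^m$ equal $\tilde v_\phi(A_k)/m$ on $B_k$ and $0$ outside the blocks. Then $\langle v_\phi,h_\xi\rangle=\langle d_\phi,\xi\rangle$. For $V=\{\pm d_\phi:\phi\in\Phi_1\}$, we have $\sqrt m\,\varrho\le\Delta_{\mathcal D}$. The central limit theorem and bounded second moments show that $\sqrt m\,b(V)$ and $\sqrt m\,w(V)$ both tend to $\tilde w$.

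Apply Proposition 1 as in the proof of Theorem 1. Since $6L\sqrt\lambda\le1/24$, for large $n$ we obtain a hard separation of at least

$$\frac{\frac{23}{24}\tilde w-18\Delta_{\mathcal D}-o(1)}{\sqrt m}\ge\frac\Gamma{2\sqrt m}\ge\frac{\kappa\Gamma}{\sqrt n}.\qquad\square$$

### B.5 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* For (i), fix $n$ comparisons and sort them into disjoint classes by ordered pair and prediction bin. For a class $K$ with $n_K$ comparisons, let

$$X_K=\sup_{A\in\mathcal G}\Big|\sum_{i\in K}\xi_i\mathbb 1_A(x_i)\big(y_i-q_{a_ib_i}(x_i)\big)\Big|.$$

For a class of sets with VC dimension $d$, the expected Rademacher supremum on $k$ points is $O(\sqrt{dk})$ (Boucheron et al., 2013, Chapter 13). The contraction principle and (4) then give $\mathbb EX_K^2=O(dn_K)$. Hence

$$\mathbb E\max_KX_K\le\Big(\sum_K\mathbb EX_K^2\Big)^{1/2}=O(\sqrt{dn}).$$

Applying this separately to $(z_i^+)$ and $(z_i^-)$ gives $R_n=O(\sqrt{d/n})$. Now use Theorem 1.

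For (ii), let $\mathcal D$ be uniform on $d$ shattered points, and choose one group for each of the $2^d$ patterns. Under the stated assumptions,

$$\mathrm{MCE}_{\mathcal G',\mathcal B}=\tfrac14\max_{A\in\mathcal G'}\big|\mathbb E_{\mathcal D}[\mathbb 1_Ah]\big|.$$

Use the block construction of Section B.4, with one block of size $k=\lceil n/(\lambda d)\rceil$ per point. Then $m=kd$ satisfies $n/\lambda\le m\le2n/\lambda$. The groups correspond to the set $V$ of vectors in $\{0,1/m\}^m$ that are constant on blocks. Maximizing block by block, and using $\mathbb E|S|\ge\sqrt k/2$ for a sum $S$ of $k$ signs,

$$b(V)\ge\tfrac14\sqrt{d/m},\qquad w(V)\le\tfrac12\sqrt{d/m},\qquad\varrho=1/\sqrt m.$$

Proposition 1 gives a separation of at least $(\frac{11}{48}\sqrt d-18)/\sqrt m$. This is at least $\frac18\sqrt{d/m}$ when $d\ge30000$. Let $\mathcal G'$ correspond to $V'$, and let $\varepsilon$ be one quarter of the bound on $\operatorname{supp}\mu_0$. The gap in MCE is at least $\frac1{32}\sqrt{d/m}\ge\kappa\sqrt{d/(2n)}$. □

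*Proof of Corollary 4.* Choose a finite subset $V$ of the dual unit ball with $w:=w(V)\ge\frac12\mathbb E\|\zeta\|$.

Suppose first that $\varrho>w/40$, and let $v\in V$ have Euclidean length $\varrho$. The observation laws at $\theta=0$ and $\theta=v/(2\varrho)$ have total variation distance at most $1/4$, by Pinsker's inequality. The values of $|\langle v,\theta\rangle|$ differ by $\varrho/2\ge\kappa\,\mathbb E\|\zeta\|$.

Otherwise, run the proof of Proposition 1 with $\mu=N(0,I)$, $W=\emptyset$, and observation $Y=\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\zeta$. Define $\|F\|_{(\lambda)}$ as the $L^2$ norm of $\mathbb E_\mu[F(\xi)\mid Y]$. The four facts about $\mu$ used in that proof remain valid:

- Relation (5) holds as the equality $\chi^2=\|F_J-1\|_{(\lambda)}^2$.
- The inequality in (3) is Gaussian hypercontractivity (Nelson, 1973).
- Inequality (4) follows from the Gaussian Poincaré inequality.
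- Linear forms satisfy the same tail bound as in Hoeffding's inequality.

The conclusion therefore holds, almost surely under each prior, with $b(V)$ replaced by $w$. Put $\theta=\sqrt\lambda\,\xi$. The observation $\theta+\zeta$ can be simulated by adding independent noise to $Y$. Under the two priors, the values of $\max_{v\in V'}|\langle v,\theta\rangle|$ are separated by at least

$$\sqrt\lambda\Big(\frac{23}{24}w-18\varrho\Big)\ge\frac{\sqrt\lambda\,w}2\ge\kappa\,\mathbb E\|\zeta\|.$$

In both cases the separating function $D$ is 1-Lipschitz for $\|\cdot\|$. Take $f=\omega((D-a)_+)$, where $a$ is the upper bound on $D$ under the first hypothesis. □
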